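# How Simple is the Universality of Spectral Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear spectral Graph Neural Network (GNN) mixes feature channels linearly and then applies a polynomial in the graph Laplacian. Wang and Zhang (2022) showed that it can output every scalar graph signal when the Laplacian eigenvalues are distinct and no frequency is missing from the features. Their proof rests on two auxiliary facts: 1) finitely many proper subspaces cannot cover a real vector space, and 2) a Vandermonde matrix with distinct nodes is invertible. We give a one-paragraph proof that invokes neither. The weight vector is a longest signed sum of the Fourier coefficients of the features. If some signal were unreachable, flipping one sign would lengthen this sum. The only tools are Pythagoras' theorem and the spectral theorem, which is already needed to state the result. The same argument also handles multiple eigenvalues with a bank of filters, and it bounds the filter gain.

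## 1. Introduction

Spectral GNNs process node features with filters defined on the Laplacian spectrum. The basic result on their expressive power is the universality theorem of Wang and Zhang (2022, Theorem 4.1). Under two spectral conditions, the linear model $g(\hat L)XW$ can already produce every one-dimensional prediction.

The existing proof solves two problems in turn. It first finds a weight vector $W$ outside $n$ hyperplanes, so that mixing the channels cancels no frequency. It then divides the target by the mixed signal in the frequency domain and interpolates the quotients by a polynomial $g$. Each stage needs its own lemma.

We replace the two stages with **one extremal choice**. Let $a_1,\dots,a_n$ be the Fourier coefficients of the features, and take a longest vector of the form
$$W=\pm a_1\pm\dots\pm a_n .$$
If the filters miss some signal, then all outputs are orthogonal to some eigenvector, so $W$ is orthogonal to some $a_i$. Flipping the sign of $a_i$ then makes $W$ longer, which is impossible.

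The ideas behind this argument are classical. Maximizing a signed sum is due to Bang (1951), and detecting unreachable signals with an eigenvector is the idea of the Popov–Belevitch–Hautus (PBH) test (Hautus, 1969). Our contribution is to observe that their easiest cases fit together into a complete proof of universality. We assume neither result.

## 2. Preliminaries

We keep the notation of Wang and Zhang (2022). Row $i$ and column $l$ of a matrix $M$ are written $M_i$ and $M_{:l}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Fix an undirected graph with $n$ nodes, normalized Laplacian $\hat L$ and node features $X\in\mathbb R^{n\times d}$. The only property of $\hat L$ that we use is that it is real and symmetric.

### 2.1. Graph Fourier Transform

The *spectral theorem* says that a symmetric linear operator on a finite-dimensional real inner product space has an orthonormal basis of eigenvectors. Thus $\hat L=U\Lambda U^T$, where the columns $u_1,\dots,u_n$ of $U$ are orthonormal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$.

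The *graph Fourier transform* of $X$ is $\tilde X=U^TX$, and likewise for other signals. We write the rows of $\tilde X$ as column vectors,
$$a_i=\tilde X_i^T=X^Tu_i\in\mathbb R^d .$$
The features *contain all frequency components* if every $a_i$ is nonzero. The Laplacian has *no multiple eigenvalues* if the $\lambda_i$ are distinct. In that case, every eigenvector is a nonzero multiple of some $u_i$.

### 2.2. Linear GNNs

**Definition 2.1** (Wang and Zhang, 2022)**.** A *linear GNN* with one-dimensional output computes $Z=g(\hat L)XW\in\mathbb R^n$. Its parameters are a real polynomial $g$, called the filter, and a weight vector $W\in\mathbb R^d$.

## 3. Related Work

### 3.1. Universality of Spectral GNNs

Wang and Zhang (2022, Appendix B.1) combine hyperplane avoidance with a Vandermonde system. Later work keeps the interpolation step. Wang et al. (2026, Theorem E.1) extend the theorem to node-pair signals using Lagrange polynomials. Navuluru et al. (2026, Theorem 4) prove spectral universality through the invertibility of a Vandermonde matrix. Appendix A lists the tools used in these proofs.

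### 3.2. Controllability

In control theory, a pair $(\hat L,x)$ is *controllable* if the vectors $g(\hat L)x$ fill $\mathbb R^n$. The PBH test characterizes this property by eigenvectors (Hautus, 1969). Wonham (1967) shows that a controllable system with a cyclic matrix can be controlled through one linear combination of its inputs. These two results together imply the universality theorem, but citing them would only move the work elsewhere.

For a symmetric matrix and one input vector, Godsil (2010, Section 2) argues with spectral projections, and O'Rourke and Touri (2015, Lemma 1) use the Vandermonde determinant. This is the case $d=1$, in which no weight vector has to be found. Our passage to an invariant orthogonal complement is the standard argument for the PBH test.

### 3.3. Extremal Choices of Signs

Bang (1951) solved Tarski's plank problem by choosing signs that maximize a quadratic function. Verreault (2022) surveys the many later uses of this idea. We need only the case of planks of width zero through the origin, where Bang's inequality reduces to Pythagoras' theorem. We know of no earlier use of this choice for the universality theorem.

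## 4. Universality of Linear GNNs

This section states the theorem, compares the new proof with the known ones, and applies the same argument to each of the two conditions. Complete proofs are in Appendix B.

**Theorem 4.1** (Wang and Zhang, 2022)**.** *Suppose that $\hat L$ has no multiple eigenvalues and $X$ contains all frequency components. Then every $Z\in\mathbb R^n$ is the output of a linear GNN. One weight vector serves all $Z$, and filters of degree at most $n-1$ suffice.*

The last sentence is implicit in the original proof. We include it to show that nothing is lost.

### 4.1. Comparison with the Interpolation Proof

The original proof is short when its two auxiliary facts are quoted, so the fair comparison is between self-contained proofs. The most economical self-contained version we know uses standard devices in three steps.

1. Put $W=(1,t,\dots,t^{d-1})^T$. Each $a_i^TW$ is a nonzero polynomial in $t$ and therefore has finitely many roots. Choose $t$ outside all these roots.
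2. Pass to the frequency domain and form the quotients $\tilde Z_i/(a_i^TW)$.
3. Construct the Lagrange polynomial taking these values at the $\lambda_i$, and check that it produces $Z$.

Our proof of universality counts no roots, forms no quotients and constructs no polynomial. The target $Z$ never enters it. All it uses about filters is that they form a vector space which contains $1$ and is closed under multiplication by $\lambda$. The control-theoretic route also avoids interpolation, but it needs a separate lemma to produce $W$. Here that work is done by the single identity
$$\|W\pm2a_i\|^2=\|W\|^2+4\|a_i\|^2\qquad\text{when } a_i^TW=0 .$$

Since the theorem was already elementary, the saving is mainly in ingredients rather than in lines. The price is that our proof gives no formula for $g$.

### 4.2. Multiple Eigenvalues

Flipping a sign amounts to reflecting one eigenvector. Reflections remain available in larger eigenspaces, so the argument extends to a sum of several filters.

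**Proposition 4.2.** *Suppose that every eigenvalue of $\hat L$ has multiplicity at most $m$, and that $X^Tu\ne0$ for every eigenvector $u$. Then there is $W\in\mathbb R^{d\times m}$ such that every $Z\in\mathbb R^n$ equals $\sum_{l=1}^m g_l(\hat L)XW_{:l}$ for some polynomials $g_1,\dots,g_m$.*

This statement is the symmetric case of a classical result on reducing the number of inputs of a controllable system (see Wonham, 1985). We include it to show the reach of the proof.

### 4.3. Weak Frequency Components

Avoiding hyperplanes ensures only that $a_i^TW\neq0$. If this number is tiny, the filter must be large at $\lambda_i$. Normalizing the $a_i$ before choosing signs controls this effect.

**Proposition 4.3.** *Under the conditions of Theorem 4.1, there is a unit vector $W$ such that every $Z\in\mathbb R^n$ equals $g(\hat L)XW$ for a polynomial $g$ with*
$$|g(\lambda_i)|\le n\,\frac{|\tilde Z_i|}{\|\tilde X_i\|},\qquad i=1,\dots,n .$$
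*On every graph without multiple eigenvalues, there are features for which the factor $n$ cannot be replaced by $2n/\pi$.*

The geometric estimate behind the upper bound is Bang's lemma. Ortega-Moreno (2019) gives a sharp form of that estimate, which we do not need.

## 5. Conclusion

We reproved the universality theorem of Wang and Zhang at full strength by choosing a longest signed sum of the Fourier coefficients of the features. The proof needs only the spectral theorem and Pythagoras' theorem. The same idea handles multiple eigenvalues and bounds the filter gain within a factor $\pi/2$ of the best possible worst-case bound.

## Appendix A. Existing Proofs

*Table 1. Tools used to prove Theorem 4.1 and its close relatives.*

| Proof | Finding the weights | Reaching the target |
|---|---|---|
| Wang and Zhang (2022) | Union-of-subspaces lemma | Vandermonde system |
| Wang et al. (2026), node pairs | Nonvanishing linear forms | Lagrange polynomials |
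| Navuluru et al. (2026) | Single input signal | Vandermonde matrix |
| O'Rourke and Touri (2015) | Single input signal | Vandermonde determinant |
| Control theory | Wonham's lemma | PBH test |
| Standard version in Section 4.1 | Root counting | Lagrange polynomials |
| This paper | Longest signed sum | Orthogonal complement |

## Appendix B. Proofs

### B.1. Proof of Theorem 4.1

We prove the theorem in the following form, which names the weight vector.

**Theorem B.1.** *Let $\hat L$ be a real symmetric matrix with distinct eigenvalues and orthonormal eigenvectors $u_1,\dots,u_n$. Suppose that $a_i=X^Tu_i\neq0$ for all $i$. Let $W$ be a longest vector among the finitely many sums $\pm a_1\pm\dots\pm a_n$. Then*
$$S:=\{g(\hat L)XW : g\text{ a real polynomial}\}=\mathbb R^n .$$

*Proof.* The set $S$ is a subspace, contains $XW$, and is mapped into itself by $\hat L$. Its orthogonal complement $S^\perp$ is also mapped into itself, because $(\hat Lv)^Ts=v^T(\hat Ls)=0$ for $v\in S^\perp$ and $s\in S$. Suppose that $S^\perp\ne\{0\}$. By the spectral theorem, $S^\perp$ contains an eigenvector of $\hat L$. As the eigenvalues are distinct, it contains some $u_i$. Hence $a_i^TW=u_i^TXW=0$, and
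$$\|W\pm2a_i\|^2=\|W\|^2+4\|a_i\|^2>\|W\|^2 .$$
One of the two vectors $W\pm2a_i$ is the sum obtained from $W$ by flipping the sign of $a_i$. This contradicts the choice of $W$. ∎

For the degree bound in Theorem 4.1, let $p(\lambda)=\prod_i(\lambda-\lambda_i)$. Then $p(\hat L)=Up(\Lambda)U^T=0$. So any filter can be replaced by its remainder modulo $p$, which has degree at most $n-1$.

### B.2. Proof of Proposition 4.2

Give each index $i$ a color in $\{1,\dots,m\}$ so that distinct indices with the same eigenvalue get different colors. Let $C\in\mathbb R^{n\times m}$ have $C_{il}=1$ if $i$ has color $l$, and $C_{il}=0$ otherwise. With $\Lambda$ fixed, the orthogonal matrices $U$ satisfying $\hat LU=U\Lambda$ form a nonempty compact set. Choose one for which $W=X^TUC$ has the largest Frobenius norm.

The outputs $\sum_l g_l(\hat L)XW_{:l}$ form an $\hat L$-invariant subspace containing the columns of $XW$. Suppose that it is not $\mathbb R^n$. As in B.1, its orthogonal complement contains a unit eigenvector $u$. Put $a=X^Tu$ and $b=C^TU^Tu$. Then $a\ne0$ by hypothesis, and $a^TW=u^TXW=0$. The unit vector $U^Tu$ is supported on the indices of one eigenvalue. These indices have different colors, so $\|b\|=1$.

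The reflection $R=I-2uu^T$ is orthogonal and commutes with $\hat L$. Therefore $RU$ is also admissible, and it gives the weight matrix $X^TRUC=W-2ab^T$. But
$$\|W-2ab^T\|_F^2=\|W\|_F^2-4a^TWb+4\|a\|^2\|b\|^2=\|W\|_F^2+4\|a\|^2>\|W\|_F^2,$$
which contradicts the choice of $U$. ∎

### B.3. Proof of Proposition 4.3

Let $e_i=a_i/\|a_i\|$, and let $V=\sum_i\varepsilon_ie_i$ be longest over all $\varepsilon\in\{\pm1\}^n$. Since $a_i^TV=0$ exactly when $e_i^TV=0$, the proof in B.1 applies to $V$. Thus every $Z$ can be produced with weight vector $V$.

Expanding $\|V-2\varepsilon_ie_i\|^2\le\|V\|^2$ gives $\varepsilon_ie_i^TV\ge1$. In particular $V\neq0$. Also $\|V\|\le n$ by the triangle inequality. So the unit vector $W=V/\|V\|$ satisfies
$$|a_i^TW|\ge\|a_i\|/n\qquad\text{for all } i .$$
After rescaling the filter, every $Z$ can be written as $g(\hat L)XW$. Multiplying by $u_i^T$ gives $\tilde Z_i=g(\lambda_i)\,a_i^TW$, and the upper bound follows.

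For the last claim, take $d=2$ and $X=U\tilde X$, where $\tilde X_i=(\cos(i\pi/n),\sin(i\pi/n))$. The lines spanned by the unit vectors $a_i$ are equally spaced at angle $\pi/n$. For any unit $W$, the line perpendicular to $W$ is within angle $\pi/(2n)$ of one of them. For that index $i$,
$$|a_i^TW|\le\sin\frac{\pi}{2n}<\frac{\pi}{2n}.$$
Producing the target with $\tilde Z=(1,\dots,1)^T$ therefore requires $|g(\lambda_i)|>2n/\pi$, while $|\tilde Z_i|/\|\tilde X_i\|=1$. ∎
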